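# A fourth-root law for linear containment control under Gaussian disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much can be lost by using linear protocols to keep noisy followers inside the convex hull of the leaders. The followers are heterogeneous linear systems with Gaussian disturbances and $p$-dimensional outputs, and the shape of the leaders' formation is known. Two problems are treated. The first is a discrete-time mission with $M$ followers, $H$ steps and failure probability $\delta\le 1/4$. We compare the noise amplitudes tolerated by arbitrary and by affine protocols on the same network. Their worst-case ratio has exact order $p^{1/4}$ for fixed $H,M,\delta$, and is always within a factor $O(\ln(pHM/\delta))$ of this. The second is a continuous-time steady-state problem with a rigid formation and standard LQG and regulation assumptions, whose cost is the mean-square hull radius plus control power. Here the best-tuned $H_2$ protocol loses a worst-case factor of exact order $p^{1/4}$ in the square root of the cost. Both upper bounds rest on a sharp Gaussian projection inequality for convex sets without symmetry.

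**Index Terms**—Containment control, $H_2$ optimal control, chance constraints, multi-agent systems, suboptimality.

## I. Introduction

Escorting, cooperative migration and the transport of robot teams require a group of followers to stay in a region marked out by several leaders. Containment control takes this region to be the leaders' convex hull [1], [2]. Without disturbances, it suffices to steer each follower to a convex combination of the leaders, which linear protocols can do.

Under persistent disturbances, the followers fluctuate around these points. Building on [3], Gao, Jiao, Li and Hirche [4] design observer-based containment protocols whose $H_2$ cost is below a prescribed bound. That cost measures disagreement between neighbors and does not involve the shape of the hull. It therefore does not say whether a nonlinear protocol could keep the followers inside the hull under much stronger noise.

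Staying in a set with high probability is the subject of chance-constrained control. Tractable designs optimize over linear or affine policies [5], [6], while general policies lead to infinite-dimensional programs [7]. In related constrained problems, the loss of affine policies can be estimated numerically for each instance [8], [9]. For two-stage robust covering problems, its worst case is essentially the square root of the number of constraints [10]. These works do not determine the loss for Gaussian disturbances and general convex sets.

The question is geometric. For a centrally symmetric body in $\mathbb R^p$, Pisier's inequality shows that keeping only the linear part of a function of a Gaussian vector costs a factor $O(\ln p)$ [11]. A hull of leaders need not be symmetric, and the non-symmetric estimates of [12] can be of order $\sqrt p$. Bizeul and Klartag [13] obtain polylogarithmic Gaussian comparisons in isotropic position. A controller cannot choose that position, since the dynamics decide which Gaussian vectors it can produce.

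### A. Contribution and Structure

We show that the correct order is $p^{1/4}$. The contributions are the following.

1. We prove a Gaussian projection inequality of sharp order $p^{1/4}$ for nonnegative kernels of rank $p$ under a moment condition (Theorem 1). It bounds the loss of affine policies for a linear Gaussian system under arbitrary convex constraints that can be met with probability at least $3/4$ (Theorem 2).
2. For finite missions with one-hop-per-step communication and constraints on individual followers, affine protocols lose at most $O(p^{1/4})$ in noise amplitude, plus a polylogarithmic term (Theorem 3). A sampled convex program finds such a protocol.
3. In steady state, under Assumption 1, a protocol of the type used in [4], with suitable weights, is within $O(p^{1/4})$ in root cost of every nonlinear centralized protocol (Theorem 4).
4. We give examples attaining the order $p^{1/4}$ in both problems (Theorems 5 and 6). These are high-dimensional examples with very many leaders.

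Section II develops the tools. Sections III and IV treat finite missions and the steady state. Section V gives the examples, and Section VI concludes.

## II. Preliminaries

### A. Notation and Graph Theory

We write $a\lesssim b$ if $a\le \mathsf C b$, where $\mathsf C$ denotes an absolute constant that may change between statements. The Euclidean or Frobenius norm is $|\cdot|$. For a compact convex set $K\ni0$, let $\|x\|_K=\inf\{r\ge0:x\in rK\}$. This need not equal $\|-x\|_K$. If $0$ is interior to $K$ in $V=\operatorname{span}K$, then the polar
$$K^\circ=\{\eta\in V:\eta^\top x\le1\text{ for all }x\in K\}$$
is a convex body in $V$, and $\|x\|_K=\max_{\eta\in K^\circ}\eta^\top x$ on $V$.

The set $\mathcal F$ contains $M$ followers and the set $\mathcal L$ contains $k$ leaders. The followers form an undirected graph with distance $\operatorname{dist}(i,j)$. The set $\mathcal N_i$ consists of $i$ and its neighboring followers. We put $a_{ij}=1$ if follower $i$ hears another agent $j$, and $a_{ij}=0$ otherwise.

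Let $\gamma$ be standard Gaussian measure on $\mathbb R^n$, and let $g,g'$ be independent with law $\gamma$. Let $\pi_d$ project $L^2(\gamma)$ onto the Hermite space $\mathcal H_d$ of degree $d$. We use three classical facts [14], [15].

- *Concentration.* If $h$ is $\lambda$-Lipschitz, then $\operatorname{Var}h(g)\le\lambda^2$ and $\mathbb P(h(g)>\mathbb Eh(g)+\lambda s)\le e^{-s^2/2}$ for $s\ge0$.
- *Mehler's formula.* $\mathbb E[\phi(g)\psi(tg+\sqrt{1-t^2}g')]=\sum_dt^d\langle\pi_d\phi,\pi_d\psi\rangle$ for $|t|\le1$.
- *Nelson's hypercontractivity.* $\sum_dt^d\|\pi_d\psi\|_2^2\le\|\psi\|_{1+t}^2$ for $0\le t\le1$. Also, $\|\psi\|_3\le2^{d/2}\|\psi\|_2$ on $\mathcal H_d$.

For $\ell\ge1$, call a random variable $\psi$ *$\ell$-moderate* if $\psi\ge0$, $\mathbb E\psi\le1$ and $\mathbb E\psi^2\le e^\ell$. Hölder's inequality then gives $\mathbb E\psi^{1+1/\ell}\le e$. Hence an $\ell$-moderate function on Gaussian space satisfies
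$$\|\pi_d\psi\|_2\le e\,\ell^{d/2}.\tag{1}$$
Finally, put
$$\varrho(p,\ell)=\min\{\ell p^{1/4},\;p^{1/4}+\ell^{17}\}.$$
This function increases in both arguments and is at least $\ell$.

### B. A One-Sided Gaussian Projection Inequality

We identify a kernel $f\in L^2(\gamma\otimes\gamma)$ with its integral operator and write $f_{ij}=\pi_if\pi_j$. Its operator, Hilbert–Schmidt and nuclear norms are $\|f\|_{\rm op}$, $\|f\|_2$ and $\|f\|_*$.

**Theorem 1.** *If $f$ is an $\ell$-moderate kernel of rank at most $p$, then*
$$\big|\mathbb E[f(g,g')\,g^\top g']\big|\lesssim\varrho(p,\ell).$$

The order $p^{1/4}$ is attained. On $\mathbb R^m$, the kernel $\frac12(1+g^\top g'/\sqrt m)^2$ is $O(1)$-moderate, has rank at most $(m+1)^2$, and gives the value $\sqrt m$.

The use of the Mehler series follows Pisier [11]. Step 2 below is in the spirit of regularity lemmas for Gaussian polynomials [16].

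*Proof.* The expectation equals $\operatorname{tr}f_{11}$. By (1) on $\mathbb R^{2n}$ and the rank bound,
$$\|f_{ij}\|_2\le e\,\ell^{(i+j)/2},\qquad\|f_{ij}\|_*\le e\sqrt p\,\ell^{(i+j)/2}.\tag{2}$$

*Step 1: positivity.* For $|t|<1$, the pair $(g,tg+\sqrt{1-t^2}g')$ has a density. Thus $f\ge0$ and Mehler's formula give $\sum_dt^d\operatorname{tr}f_{dd}\ge0$. Using both signs of $t$, we obtain
$$t\,|\operatorname{tr}f_{11}|\le1+t^2|\operatorname{tr}f_{22}|+2e\sqrt p\,(\ell t)^3,\qquad0<t\le\frac1{2\ell}.\tag{3}$$
The choice $t=1/(2\ell p^{1/4})$ gives $|\operatorname{tr}f_{11}|\le5\ell p^{1/4}$. If $p<\ell^{64}$, this is at most $5\ell^{17}$ and we are done.

From now on assume $\ell^{64}\le p$. We must show $|\operatorname{tr}f_{11}|\lesssim p^{1/4}$.

*Step 2: removing influential directions.* Identify symmetric matrices isometrically with $\mathcal H_2$ through
$$A\mapsto q_A=(g^\top Ag-\operatorname{tr}A)/\sqrt2 .$$
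For an operator $\sigma$ on this space and an orthonormal basis $(A_a)$, put $\mathcal I(\sigma)=\sum_a(\sigma A_a)^2$. This positive semidefinite $n\times n$ matrix does not depend on the basis, and its trace is $\|\sigma\|_2^2$.

Let $s=\lceil\sqrt p/\ell^2\rceil$. If $n\le s$, then (2) already gives $|\operatorname{tr}f_{11}|\le\sqrt s\,e\ell\lesssim p^{1/4}$. Otherwise, let $P$ project onto the orthogonal complement of the top $s$ eigenvectors of $\mathcal I(f_{22})+\mathcal I(f_{22}^\top)$.

Replace $f$ by its conditional expectation given $(Pg,Pg')$. All hypotheses are preserved, and $\operatorname{tr}f_{11}$ changes by at most $\sqrt s\,e\ell\lesssim p^{1/4}$. The new $f_{22}$ maps $A$ to $P\,f_{22}(PAP)\,P$. Since $(PBP)^2\preceq PB^2P$ for symmetric $B$, the new kernel satisfies
$$\|\mathcal I(f_{22})\|_{\rm op},\ \|\mathcal I(f_{22}^\top)\|_{\rm op}\le 2e^2\ell^4/s\lesssim\ell^6p^{-1/2}.\tag{4}$$
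By (3) with $t=p^{-1/4}/2$, it remains to prove $|\operatorname{tr}f_{22}|\lesssim\sqrt p$ for this kernel.

*Step 3: removing large singular values.* Split a singular value decomposition as $f_{22}=\tau+\sigma$, where $\tau$ contains the $\lceil\sqrt p\,\ell^{16}\rceil$ largest singular values. By (2),
$$\|\tau\|_*\lesssim p^{1/4}\ell^{10},\qquad\|\sigma\|_{\rm op}\lesssim p^{-1/4}\ell^{-6},\qquad b:=\|\sigma\|_2\le e\ell^2 .$$
Computing $\mathcal I$ in the singular bases shows that (4) also holds for $\sigma$.

Let $\omega(g,g')=\sigma(g,g')^2$. Since $\mathbb E[f\sigma]=b^2$ and $f\ge0$, Cauchy–Schwarz gives
$$b^4\le\mathbb E[f\omega]=\sum_{i,j\in\{0,2,4\}}\langle f_{ij},\omega_{ij}\rangle.\tag{5}$$

*Step 4: bounding $b$.* For a unit vector $h\in\mathcal H_i$, let $M_h$ be the self-adjoint operator $q\mapsto\pi_2(hq)$ on $\mathcal H_2$. Expanding $\sigma$ in its singular vectors gives
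$$\mathbb E[h(g)\omega(g,g')h'(g')]=\langle M_h\sigma,\sigma M_{h'}\rangle .$$
Hence $\|\omega_{ij}\|_{\rm op}\le m_im_j$, where $m_i$ is the supremum of $\|M_h\sigma\|_2$ and $\|M_h\sigma^\top\|_2$ over unit $h\in\mathcal H_i$. Clearly $m_0=b$.

For $h=q_X$, Wick's formula gives $M_hA=\sqrt2(XA+AX)$. Therefore $\|M_h\sigma\|_2^2\le8\operatorname{tr}(X^2\mathcal I(\sigma))$. A unit $h\in\mathcal H_4$ corresponds to a symmetric $4$-tensor $T$ of norm one, with $\mathbb E[hq_Aq_B]=\sqrt6\langle T,A\otimes B\rangle$. In that case $\|M_h\|_2=\sqrt6$. Consequently,
$$m_2\lesssim\ell^3p^{-1/4},\qquad m_4\le\sqrt6\,\|\sigma\|_{\rm op}\lesssim\ell^{-6}p^{-1/4}.$$

Pair nuclear norms with operator norms, noting that $f_{0j}$ and $f_{j0}$ have rank at most one. Up to absolute constants, we obtain these bounds:

| Term in (5) | Bound |
|---|---|
| $(0,2)$ and $(2,0)$ | $\ell\,b\,m_2\lesssim\ell^6p^{-1/4}$ |
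| $(0,4)$ and $(4,0)$ | $\ell^2b\,m_4\lesssim p^{-1/4}$ |
| $(2,4)$ and $(4,2)$ | $\sqrt p\,\ell^3m_2m_4\lesssim1$ |
| $(4,4)$ | $\sqrt p\,\ell^4m_4^2\lesssim1$ |
| $\langle\tau,\omega_{22}\rangle$ | $p^{1/4}\ell^{10}m_2^2\lesssim\ell^{16}p^{-1/4}$ |

All are $O(1)$. The $(0,0)$ term is at most $b^2$. The only remaining term is $\langle\sigma,\omega_{22}\rangle=\mathbb E\sigma^3$, which is at most $64b^3$ by hypercontractivity in degree four.

Thus $b^4\le64b^3+b^2+\mathsf C$, so $b\lesssim1$. Finally,
$$|\operatorname{tr}f_{22}|\le\|\tau\|_*+\sqrt p\,b\lesssim\sqrt p.\qquad\blacksquare$$

The following form is the one used for control.

**Lemma 1.** *Let $K\subset\mathbb R^p$ be compact and convex, with $0$ interior in $V=\operatorname{span}K$. Let $g$ be standard Gaussian, and let $X\in V$ and $r\in\mathbb R$ be square-integrable variables on the same probability space. Suppose $r-\eta^\top X$ is $\ell$-moderate for every $\eta\in K^\circ$. With $\kappa=\mathbb E[Xg^\top]$, the function $h(w)=\|\kappa w\|_K$ is $2e\sqrt\ell$-Lipschitz, and $\mathbb Eh(g)\lesssim\varrho(p,\ell)$.*

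*Proof.* After taking conditional expectations, we may assume that $r$ and $X$ are functions of $g$. Applying (1) to $r$ and to $r-\eta^\top X$ gives $|\eta^\top\kappa|\le2e\sqrt\ell$, which is the Lipschitz bound.

Let $\eta(w)\in K^\circ$ be a Borel maximizer of $\eta^\top\kappa w$. The kernel
$$f(g,g')=r(g')-\eta(g)^\top X(g')$$
is $\ell$-moderate and has rank at most $p+1$. Moreover, $\mathbb E[f\,g^\top g']=-\mathbb Eh(g)$. Apply Theorem 1. $\blacksquare$

### C. Chance-Constrained Control of a Single Linear System

A chance constraint says nothing about a policy outside its success event, so we must condition on that event. The next lemma restores a Gaussian vector without breaking causality. It uses the Knothe–Rosenblatt map, as in Talagrand's proof of the Gaussian transportation inequality [17].

**Lemma 2.** *Let $w$ have law $\gamma$ conditioned on a bounded Borel set of measure $\beta>0$. There is a function $g$ of $w$, with law $\gamma$, such that each $g_a$ is independent of $w_1,\dots,w_{a-1}$. The matrix $\Theta=\mathbb E[wg^\top]$ is lower triangular, and $\|\Theta^{-1}\|_{\rm op}\le\sqrt e/\beta$.*

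*Proof.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\psi_a$ and $\Psi_a$ be those of $w_a$ given the preceding coordinates, and set $g_a=\Phi^{-1}(\Psi_a(w_a))$. Given those coordinates, $g_a$ is standard normal. This proves everything except the norm bound.

Write $w_a=\int(1_{w_a>x}-1_{0>x})\,dx$ and use $\mathbb E[g_a1_{g_a>s}]=\varphi(s)$ conditionally. This gives
$$\Theta_{aa}=\mathbb E\int\varphi\big(\Phi^{-1}(\Psi_a(x))\big)\,dx\ \ge\ \mathbb E\,\frac{\varphi(g_a)}{\psi_a(w_a)} .$$
The product of the ratios on the right is $\beta\exp((|w|^2-|g|^2)/2)$. By the inequalities of Jensen and Bessel,
$$\ln\det\Theta\ge\ln\beta+\tfrac12(\mathbb E|w|^2-n)\ge\ln\beta+\tfrac12(|\Theta|^2-n).$$
The singular values $s_a$ of $\Theta$ therefore satisfy
$$\sum_a\big(\tfrac12s_a^2-\tfrac12-\ln s_a\big)\le\ln(1/\beta).$$
Every summand is nonnegative, so every $s_a\ge\beta/\sqrt e$. $\blacksquare$

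We also need to control the asymmetry of a set around the mean of a distribution on it.

**Lemma 3.** *Let $X\in\mathbb R^p$ be bounded with mean zero, and let $K$ be the convex hull of its support. Then $0$ is interior to $K$ in $V=\operatorname{span}K$, and $\mathbb E\|-X\|_K\le p$.*

*Proof.* If $\eta\in V$ and $\eta^\top X\le0$ almost surely, then $\eta^\top X=0$ almost surely, so $\eta=0$. This proves the first claim.

Let $\eta(X)\in K^\circ$ measurably maximize $-\eta^\top X$, and put $Y=-\mathbb E[\eta(X)X^\top]$. For $\theta\in K^\circ$, the weight $1-X^\top\theta$ is nonnegative with mean one. Hence
$$\mathbb E\eta(X)+Y\theta=\mathbb E[(1-X^\top\theta)\eta(X)]\in K^\circ .$$
Thus $Y$ maps the symmetric body $K^\circ-K^\circ$ into itself, and its eigenvalues have modulus at most one. It follows that $\mathbb E\|-X\|_K=\operatorname{tr}Y\le p$. $\blacksquare$

Now let $w\sim\gamma$ and consider the constraints
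$$s_l:=b_l+M_l\xi+\varepsilon N_lw\in K_l,\qquad l=1,\dots,L,\tag{6}$$
where the sets $K_l\subset\mathbb R^p$ are closed and convex, and $\varepsilon$ is the *noise level*. A Borel policy $\xi(w)$ is *causal* if each component $\xi_a$ depends only on $w_1,\dots,w_{n_a}$, for prescribed integers $n_a$. The dimensions of $\xi$ and $w$ are arbitrary.

**Theorem 2.** *Suppose a causal policy satisfies all constraints (6) with probability at least $3/4$ at level $\varepsilon>0$. Then there are a vector $\bar\xi$ and a causal linear map $\Xi$ such that, at level $\varepsilon'\ge0$, the policy $\bar\xi+\varepsilon'\Xi w$ satisfies all constraints*

*(a) whenever $\varepsilon'|w|\le\varepsilon/(\mathsf C\sqrt{\ln(3pL)})$;*

*(b) with probability at least $1-\delta$, whenever $0<\delta<1$ and $\varepsilon'\le\varepsilon/\big(\mathsf C\varrho(p,\ln(3pL/\delta))\big)$.*

*Proof.* Let $\mathcal S$ be the success set. Since $\gamma(\mathcal S\cap-\mathcal S)\ge1/2$, there is a bounded symmetric set $\mathcal A\subset\mathcal S$ with $\gamma(\mathcal A)\ge2/5$ on which $\xi$ is bounded. Put $\bar\xi=\mathbb E[\xi\mid\mathcal A]$. By symmetry $\mathbb E[w\mid\mathcal A]=0$, so
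$$\bar s_l:=\mathbb E[s_l\mid\mathcal A]=b_l+M_l\bar\xi .$$

Let $X_l=s_l-\bar s_l$, and let $K_l'\subset K_l-\bar s_l$ be the convex hull of its support given $\mathcal A$. By Lemma 3 and Markov's inequality, the set
$$\mathcal B=\Big\{w\in\mathcal A:\sum_l\|-X_l\|_{K_l'}\le2pL\Big\}$$
has measure at least $\gamma(\mathcal A)/2\ge1/5$.

For $\eta\in(K_l')^\circ$, the variable $1-\eta^\top X_l$ is nonnegative with mean one given $\mathcal A$. Given $\mathcal B$, its mean is at most $2$ and its values are at most $1+2pL$. Thus $(1-\eta^\top X_l)/2$ is $\ell$-moderate given $\mathcal B$, with $\ell=\ln(3pL)$.

Take $g$ and $\Theta$ from Lemma 2 for $\mathcal B$, so that $\|\Theta^{-1}\|_{\rm op}\le9$. Define
$$\Xi=\varepsilon^{-1}\mathbb E[\xi g^\top\mid\mathcal B]\,\Theta^{-1},\qquad\kappa_l=\mathbb E[X_lg^\top\mid\mathcal B].$$
Row $a$ of $\mathbb E[\xi g^\top\mid\mathcal B]$ vanishes beyond position $n_a$. Since $\Theta^{-1}$ is lower triangular, $\Xi$ is causal. By (6), $\kappa_l=\varepsilon(M_l\Xi+N_l)\Theta$. The new policy therefore produces
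$$s_l=\bar s_l+(\varepsilon'/\varepsilon)\,\kappa_l\Theta^{-1}w .$$
This lies in $K_l$ if $(\varepsilon'/\varepsilon)h_l(w)\le1$, where $h_l(w)=\|\kappa_l\Theta^{-1}w\|_{K_l'}$.

By Lemma 1, $h_l$ is $\mathsf C\sqrt\ell$-Lipschitz, which proves (a). Under $\gamma$, the vector $\Theta^{-1}w/9$ becomes standard Gaussian after adding a suitable independent centered Gaussian vector. Jensen's inequality and Lemma 1 thus give $\mathbb Eh_l(w)\lesssim\varrho(p,\ell)$. By concentration, with probability at least $1-\delta$,
$$\max_lh_l(w)\lesssim\varrho(p,\ell)+\sqrt{\ell\ln(L/\delta)}\lesssim\varrho(p,\ln(3pL/\delta)).$$
This proves (b). $\blacksquare$

## III. Containment Control over a Finite Mission

### A. Problem Formulation

Let a standard Gaussian vector $d$ collect all disturbances. For $t=1,\dots,H$, follower $i$ obeys
$$\begin{aligned}x_i(t+1)&=A_ix_i(t)+B_iu_i(t)+\varepsilon E_i(t)d,\qquad x_i(1)=\bar x_i+\varepsilon E_i(0)d,\\ y_i(t)&=\textstyle\sum_{j\in\mathcal N_i}C_{1ij}x_j(t)+\varepsilon D_{1i}(t)d,\\ z_i(t)&=C_{2i}x_i(t)+D_{2i}u_i(t)\in\mathbb R^p.\end{aligned}$$
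Leader $j$ has output $z_j(t)=v_j(t)+\varepsilon E_0(t)d$. The model and the paths $v_j$ are known, while the common displacement of the leaders is random.

This covers local and relative measurements, and white or colored noise. A measured leader output is absorbed in $D_{1i}(t)$ once its known part is subtracted.

At each step, a follower may send arbitrary messages, which reach its neighbors at the next step. Accordingly, a *protocol* makes $u_i(t)$ a Borel function of a shared random seed independent of $d$ and of
$$\{y_j(s):(j,s)\in\mathcal J_i(t)\},\qquad\mathcal J_i(t)=\{(j,s):1\le s\le t-\operatorname{dist}(i,j)\}.$$
It is *affine* if these functions are affine and do not use the seed.

**Definition 1.** Given matrices $D_{3i}$ and closed convex sets $\mathcal U_i\subset\mathbb R^p$, the mission *succeeds* if
$$z_i(t)\in\operatorname{co}\{z_j(t):j\in\mathcal L\}\quad\text{and}\quad D_{3i}u_i(t)\in\mathcal U_i$$
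for all $i\in\mathcal F$ and $t\le H$. Let $\varepsilon_{\rm all}(\delta)$ be the supremum of the levels at which some protocol succeeds with probability at least $1-\delta$, or zero if there are none. Define $\varepsilon_{\rm aff}(\delta)$ likewise for affine protocols.

**Problem 1.** Determine the worst-case ratio $\varepsilon_{\rm all}(\delta)/\varepsilon_{\rm aff}(\delta)$, and design an affine protocol with a corresponding guarantee.

### B. Protocol Design

Let $y_j^0$ be the measurement obtained with all inputs and all $\bar x_i$ equal to zero. The following is the partial nestedness argument of Ho and Chu [18].

**Lemma 4.** *Replacing $y$ by $y^0$ in the definition of a protocol does not change the achievable inputs. The same holds for affine protocols.*

*Proof.* Let $(j,s)\in\mathcal J_i(t)$. The difference $y_j(s)-y_j^0(s)$ is a known affine function of the inputs $u_l(s')$ with $l\in\mathcal N_j$ and $s'<s$. The triangle inequality gives $\mathcal J_l(s')\subset\mathcal J_i(t)$ for each of them. By induction on $t$, follower $i$ can compute these inputs from either set of data, and can therefore convert one set into the other. For affine protocols, both conversions are affine. $\blacksquare$

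Thus the affine protocols are exactly those of the form
$$u_i(t)=\bar u_i(t)+\sum_{(j,s)\in\mathcal J_i(t)}\Xi_{ij}(t,s)\,y_j^0(s).\tag{7}$$

**Theorem 3.** *Let $0<\delta\le1/4$ and $\Lambda=\ln(6pHM/\delta)$. Suppose some protocol succeeds with probability at least $3/4$ at level $\varepsilon>0$. Then one affine protocol succeeds with probability at least $1-\delta$ at every level up to $\varepsilon/(\mathsf C\varrho(p,\Lambda))$. In particular,*
$$\varepsilon_{\rm all}(\delta)\lesssim\min\{\Lambda p^{1/4},\;p^{1/4}+\Lambda^{17}\}\;\varepsilon_{\rm aff}(\delta).$$
*If the inputs are unconstrained and $k\ge2$, the same holds with $\Lambda\sqrt{\ln k}$ in place of $\varrho(p,\Lambda)$.*

*Proof.* Fix a seed for which the success probability is at least $3/4$, and fix a follower $i$. By Lemma 4, $u_i(t)$ is a function of the projection of $\varepsilon d$ onto a fixed subspace, and these subspaces increase with $t$. Let $w$ be the coordinates of $d$ in an orthonormal basis adapted to them.

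With $\xi=(u_i(1),\dots,u_i(H))$, the constraints of follower $i$ have the form (6) with $L=2H$. Apply Theorem 2(b) with failure probability $\delta/M$. The resulting inputs have the form (7), with coefficients independent of $\varepsilon'$. A union bound over the followers proves the first assertion.

For the last assertion, append to $\xi$ Borel barycentric coordinates $\alpha_j(t)$, which may depend on all of $w$. Express containment as
$$\alpha_j(t)\ge0,\qquad\sum_j\alpha_j(t)=1,\qquad z_i(t)-\varepsilon E_0(t)d=\sum_j\alpha_j(t)v_j(t).$$
Here $L=(k+2)H$. For each $t$, Theorem 2(a) gives affine coordinates $\mu_j+\varepsilon'a_jw$ that satisfy both equalities identically, with
$$\varepsilon|a_j|\lesssim\mu_j\sqrt{\ln k+\Lambda}.$$

Project the rows $a_j$ onto the row space of $\sum_jv_ja_j$. This preserves all these properties. The matrices $\binom{v_j}{1}(\mu_j,\ a_j)$ now lie in a space of dimension at most $(p+1)^2$. By Carathéodory's theorem for cones, they can be rescaled by nonnegative factors, at most $(p+1)^2$ of them nonzero, without changing their sum.

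A Gaussian union bound over the remaining $(p+1)^2HM$ coordinates gives the factor $\mathsf C\sqrt{(\ln k+\Lambda)\Lambda}\lesssim\Lambda\sqrt{\ln k}$. $\blacksquare$

Theorem 3 asserts existence. Because its dependence on $\delta$ is only polylogarithmic, the scenario method of Calafiore and Campi [19] turns it into a design procedure.

**Corollary 1.** *Under the hypothesis of Theorem 3, let $n_v$ be the number of scalar coefficients in (7), and put $N=\lceil8(n_v+1)/\delta\rceil$. Fix*
$$\varepsilon'\le\varepsilon/\big(\mathsf C\varrho(p,\ln(48pHMN))\big).$$
*Draw $N$ independent samples of $d$, and choose the coefficient vector of least norm for which all $N$ missions succeed at level $\varepsilon'$. This is a convex program. With probability at least $3/4$, it is feasible and its solution succeeds with probability at least $1-\delta$.*

*Proof.* Each sample defines a closed convex set of coefficients. Theorem 3 with failure probability $1/(8N)$ shows that the program is feasible with probability at least $7/8$.

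Among $N+1$ samples, call one *critical* if the program without it has a solution that violates it. There are at most $n_v+1$ critical samples. This follows from Helly's theorem applied to the sampled sets, together with the open ball of optimal radius if they intersect.

By symmetry, the probability that the program is feasible and its solution fails on a fresh sample is at most $(n_v+1)/(N+1)\le\delta/8$. Markov's inequality completes the proof. $\blacksquare$

## IV. $H_2$ Containment Control in Steady State

### A. Problem Formulation

We now use the continuous-time heterogeneous model of [4], with the input penalized separately from the contained output:
$$\dot x_j=Sx_j,\quad z_j=Rx_j,\qquad j\in\mathcal L,$$
$$\dot x_i=A_ix_i+B_iu_i+E_id_i,\quad y_i=C_{1i}x_i+D_{1i}d_i,\quad z_i=C_{2i}x_i,\qquad i\in\mathcal F.$$
The $d_i$ are independent standard Gaussian white noises, and the initial states are deterministic.

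**Assumption 1.**

1. The follower graph is connected, and each leader is heard by some follower.
2. The eigenvalues of $S$ lie on the imaginary axis. The formation is rigid: $z_j(t)=z_0(t)+v_j$, where $K=\operatorname{co}\{v_j\}$ has nonempty interior in $\mathbb R^p$.
3. The regulator equations $A_i\Pi_i+B_i\Gamma_i=\Pi_iS$ and $C_{2i}\Pi_i=R$ have solutions, which we fix.
4. The pair $(A_i,B_i)$ is stabilizable, $(A_i,E_i)$ is controllable, and $(C_{1i},A_i)$ and $(C_{2i},A_i)$ are detectable. Also, $D_{1i}E_i^\top=0$ and $D_{1i}D_{1i}^\top=I$.

An *admissible protocol* has locally square-integrable inputs that are progressively measurable with respect to the zero-input measurements of all followers and an independent seed. It may use all initial states. This includes well-posed nonlinear centralized feedback.

The protocol also assigns each follower a probability vector $\nu_i$ on $\mathcal L$. Put $c_i=\sum_j\nu_{ij}v_j$ and $x_i^{\rm r}=\sum_j\nu_{ij}x_j$.

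**Definition 2.** The *hull radius* of follower $i$ is $r_i(t)=\|z_i(t)-z_0(t)-c_i\|_{K-c_i}$. The follower is inside the leaders' hull exactly when $r_i(t)\le1$. Its cost is
$$J_i=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(r_i^2+|u_i-\Gamma_ix_i^{\rm r}|^2\big)\,dt .$$

**Problem 2.** Compare the cost attainable by $H_2$ design with the cost attainable by all admissible protocols.

### B. Protocol Design

Choose $\nu_i$ with $c_i\in\operatorname{int}K$ and a $p\times p$ weight $W_i\succ0$. Let $P_i$ and $Q_i$ be the stabilizing solutions of
$$A_i^\top P_i+P_iA_i-P_iB_iB_i^\top P_i+C_{2i}^\top W_iC_{2i}=0,$$
$$A_iQ_i+Q_iA_i^\top-Q_iC_{1i}^\top C_{1i}Q_i+E_iE_i^\top=0 .$$
The associated *$H_2$ protocol* is
$$\begin{aligned}\dot\chi_{ij}&=S\chi_{ij}+\textstyle\sum_{l\in\mathcal F}a_{il}(\chi_{lj}-\chi_{ij})+a_{ij}(x_j-\chi_{ij}),\qquad j\in\mathcal L,\\ \dot{\hat x}_i&=A_i\hat x_i+B_iu_i+Q_iC_{1i}^\top(y_i-C_{1i}\hat x_i),\\ u_i&=-B_i^\top P_i(\hat x_i-\Pi_i\chi_i)+\Gamma_i\chi_i,\qquad\chi_i=\textstyle\sum_j\nu_{ij}\chi_{ij}.\end{aligned}\tag{8}$$
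This is the architecture of [4], with one reference observer per leader so that $\nu_i$ can be chosen freely.

**Theorem 4.** *Under Assumption 1, for every admissible protocol with costs $J_i$, there are parameters $(\nu_i,W_i)$ for which (8) has costs*
$$J_i^{H_2}\lesssim\sqrt p\,J_i,\qquad i\in\mathcal F.$$

*Proof.* Fix a follower with finite cost $J$ and drop its index. The deviations $\tilde x=x-\Pi x^{\rm r}$ and $\tilde u=u-\Gamma x^{\rm r}$ satisfy
$$\dot{\tilde x}=A\tilde x+B\tilde u+Ed,\qquad r=\|C_2\tilde x\|_{K-c}.$$

*Step 1: the LQG problems.* Let $\Sigma_W$ and $\upsilon_W$ be the stationary covariance of $C_2\tilde x$ and the power of $\tilde u$ under the LQG controller with weight $W$. By the separation theorem [20], the lower limit of the average expected value of $|W^{1/2}C_2\tilde x|^2+|\tilde u|^2$ under any admissible input is at least
$$\phi(W):=\operatorname{tr}(W\Sigma_W)+\upsilon_W .$$
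Measurements of other followers only supply independent randomness here.

The function $\phi$ is concave and has the continuous supergradient $\Sigma_W$, so $\nabla\phi(W)=\Sigma_W$. Moreover, $\Sigma_W\succeq C_2QC_2^\top\succ0$. Indeed, controllability gives $Q\succ0$, and $C_2\Pi=R$ is onto because $K$ has interior.

The errors $\chi_{ij}-x_j$ are deterministic and decay exponentially by Assumption 1. Hence (8), with reference point $c'$ and weight $W$, has cost
$$\mathbb E\|\Sigma_W^{1/2}g\|_{K-c'}^2+\upsilon_W .\tag{9}$$

*Step 2: the linear part of the competitor.* Let $\theta$ be uniform on $[0,T]$ and independent of everything else. Write $X=C_2\tilde x(\theta)$, $U=\tilde u(\theta)$ and $r=r(\theta)$. These are bounded in mean square as $T\to\infty$, since $|X|\le r\operatorname{diam}K$.

Let $(X_W,U_W)$ be the corresponding variables under the LQG input $\tilde u_W$. The input $\tilde u_W+s(\tilde u-\tilde u_W)$ is admissible. Expanding its quadratic cost and letting $s\downarrow0$ gives
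$$\liminf_{T\to\infty}\mathbb E[X_W^\top WX+U_W^\top U]\ge\phi(W).\tag{10}$$

Extend $d$ to negative times. Up to a vanishing mean-square error, $(X_W,U_W)$ is a Wiener integral $\int_0^\infty h_W(s)d(\theta-s)\,ds$, with $h_W$ independent of $T$. Let $h_T$ be the kernel of the orthogonal projection of $(X,U)$ onto such integrals. Along a sequence $T\to\infty$, it converges weakly in $L^2$ to some $(h^z,h^u)$.

Put $\Sigma=\int_0^\infty h^z(h^z)^\top ds$. Since $\|h^u\|_2^2\le J$, inequality (10) and Cauchy–Schwarz yield
$$\phi(W)\le\operatorname{tr}(W\Sigma)+J\qquad\text{for every }W\succ0.\tag{11}$$
Scaling $W$ shows that $\Sigma\succeq C_2QC_2^\top\succ0$. In particular, $J>0$. The vector
$$g=\Sigma^{-1/2}\int_0^\infty h^z(s)d(\theta-s)\,ds$$
is standard Gaussian, and $\kappa_T=\mathbb E[Xg^\top]\to\Sigma^{1/2}$.

*Step 3: the reference point.* Put $a=\sqrt{2J}$. For large $T$ we have $\mathbb Er^2\le a^2$, so $\bar c=c+\mathbb EX/a$ belongs to $K$. Let $c_0$ be the centroid of $K$. It satisfies $-(K-c_0)\subset p(K-c_0)$ [21].

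Set $c'=(c+\bar c+c_0)/3$ and $K'=K-c'$. Then $3K'$ contains $K-c$, $K-\bar c$ and $K-c_0$. Therefore
$$\|X\|_{K'}\le3r,\qquad\|-\mathbb EX\|_{K'}\le3a,\qquad\|-X\|_{K'}\le3(p+1)r .$$
For every $\eta\in(K')^\circ$, it follows that $(3r-\eta^\top X)/(6a)$ is $\ell$-moderate with $\ell=2\ln(p+2)$. For this $\ell$, we have $\varrho(p,\ell)\lesssim p^{1/4}$. Lemma 1 and the variance bound give $\mathbb E\|\kappa_Tg\|_{K'}^2\lesssim\sqrt p\,J$.

Pass to a subsequence along which $c'$ converges. Its limit lies in $\frac23K+\frac13c_0\subset\operatorname{int}K$, and
$$\mathbb E\|\Sigma^{1/2}g\|_{K-c'}^2\lesssim\sqrt p\,J.\tag{12}$$

*Step 4: the weight.* By (11), the function
$$\phi(W)-2\operatorname{tr}(W\Sigma)+(J/p)\ln\det W$$
attains its maximum at some $W\succ0$. There, $\Sigma_W=2\Sigma-(J/p)W^{-1}\preceq2\Sigma$. Using (11) again,
$$\upsilon_W=\phi(W)-\operatorname{tr}(W\Sigma_W)\le2J .$$
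The expectation of a convex function of a centered Gaussian vector increases with its covariance. Thus (9) and (12) prove the theorem. $\blacksquare$

**Remark 1.** Theorem 4 reduces the search over nonlinear protocols, at the stated loss, to tuning one point and one $p\times p$ matrix per follower. It does not provide an algorithm for that tuning.

## V. Examples

Both examples use the convex body
$$\mathcal K_m=\{(x,U):x\in\mathbb R^m,\ U=U^\top\succeq xx^\top,\ \operatorname{tr}U\le1\}.$$
Its dimension is $m+m(m+1)/2\le2m^2$. A nonlinear protocol can align $U$ with $xx^\top$, whereas an affine one cannot.

We use the following observation. Let $U_0\succeq0$ have trace at most one, and let $P$ project onto the eigenvectors of its $\lceil m/2\rceil$ smallest eigenvalues. These eigenvalues are at most $2/m$. Testing against $Px$ gives
$$U_0\succeq xx^\top\quad\Longrightarrow\quad|Px|^2\le2/m.\tag{13}$$

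### A. Example for a Finite Mission

**Theorem 5.** *For all $p\ge2$, $k\ge5$, $H,M\ge1$ and $0<\delta\le1/4$, there is an instance of Problem 1 with unconstrained inputs such that $0<\varepsilon_{\rm all}(\delta)<\infty$ and*
$$\varepsilon_{\rm all}(\delta)\gtrsim\min\{p^{1/4},\sqrt{\ln k}\}\;\varepsilon_{\rm aff}(\delta).$$

*Proof.* Let $m=\min\{\lfloor\sqrt{p/2}\rfloor,\lfloor\log_5k\rfloor\}$. Choose a $1/2$-net $\{\theta_j\}$ of the unit sphere in $\mathbb R^m$ with at most $5^m$ points. Its convex hull contains the ball of radius $1/2$.

Place stationary leaders at $(\theta_j,\theta_j\theta_j^\top)\in\mathcal K_m$, repeating leaders and padding coordinates with zeros as needed. Each follower has the constant state $x=\varepsilon d\in\mathbb R^m$ and measures it exactly. Its input is a symmetric matrix $U$, and its output is $(x,U)$.

If $|x|\le1/2$, a follower can write $x=\sum_j\alpha_j\theta_j$ as a convex combination and apply $U=\sum_j\alpha_j\theta_j\theta_j^\top$. Concentration of $|d|$ gives
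$$\varepsilon_{\rm all}(\delta)\gtrsim(m+\ln(1/\delta))^{-1/2}.$$
This value is finite, because success requires $|x|\le1$.

Suppose an affine protocol succeeds with probability at least $1-\delta$. Let $U_0$ be the first input of follower 1 when $d=0$. With probability at least $1-2\delta$, both $d$ and $-d$ lead to success. Averaging the two sets of inequalities gives $U_0\succeq\varepsilon^2dd^\top$ and $\operatorname{tr}U_0\le1$.

By (13), $\mathbb P(\varepsilon^2|Pd|^2\le2/m)\ge1-2\delta$. The variable $|Pd|^2$ is chi-squared with $\lceil m/2\rceil$ degrees of freedom. Its $(1-2\delta)$-quantile is at least its median and at least the same quantile of $g_1^2$. Hence that quantile is $\gtrsim m+\ln(1/\delta)$, and
$$\varepsilon_{\rm aff}(\delta)\lesssim m^{-1/2}(m+\ln(1/\delta))^{-1/2}.\qquad\blacksquare$$

**Remark 2.** With the number of leaders unrestricted, Theorems 3 and 5 give the exact worst-case order $p^{1/4}$ whenever $\ln(HM/\delta)=O(p^{1/68})$. For $k\ge5$ leaders and unconstrained inputs, they give $\min\{p^{1/4},\sqrt{\ln k}\}$ up to a factor $O(\Lambda)$, so very many leaders are needed to reach $p^{1/4}$. For general convex constraints, the same proof applies directly to $\mathcal K_m$, which is described by one linear matrix inequality.

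### B. Example for the Steady State

**Theorem 6.** *For every $m\ge1$ and $p=m+m(m+1)/2$, there is a system satisfying Assumption 1 for which some admissible protocol has $J\le17m$, while every protocol (8) has $J\ge m^2/32$.*

*Proof.* Let $c$ be one half of an interior point of $\mathcal K_m$. Since $0\in\mathcal K_m$, the point $c$ is interior and $\mathcal K_m-c\supset\frac12\mathcal K_m$. Choose finitely many stationary leaders whose hull $K$ satisfies
$$\tfrac12(\mathcal K_m-c)\subset K-c\subset\mathcal K_m-c .$$
For the Lipschitz map $\psi(x)=xx^\top/|x|$, with $\psi(0)=0$, we then have $\|(x,\psi(x))\|_{K-c}\le4|x|$.

Take one follower that hears all leaders and has output $(x,U)$. In deviations from its reference, let
$$\dot x=-x+\beta u_1+\sqrt2\,d_1,\qquad\dot U=-U+\beta^{-2}u_2+\beta d_2,\qquad y=\beta^{-1}(x,U)+d_3,$$
where $0<\beta\le1/(2m)$. Assumption 1 holds with $S=0$ and $R=\Pi=I$.

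Let $y_x$ be the first block of $y$. Use the reference point $c$ and the controller
$$\beta\dot{\hat x}=\beta y_x-\hat x,\qquad\beta\dot\zeta=\psi(\hat x)-\zeta,\qquad u_1=0,\qquad u_2=\beta^2(\dot\zeta+\zeta).$$
For fixed $m$, the stationary mean squares of $\hat x-x$, $\zeta-\psi(x)$, $U-\zeta$ and $u_2$ are all $O(\beta)$. The stationary covariance of $x$ is $I_m$. Hence $J\le17m$ for small $\beta$.

Now consider a protocol (8) with reference point $c'=(x_0,U_0)$. We may assume $J\le m^2$. The input then changes $x$ by at most $\beta\sqrt J\le1/2$ in stationary root mean square, so $\operatorname{Cov}x\succeq I_m/4$.

Let $Z=(x,U)$ be the stationary deviation, and put $r=\max\{\|Z\|_{K-c'},\|-Z\|_{K-c'}\}$. Since $Z$ is centered Gaussian, $\mathbb Er^2\le2J$. Both points $c'\pm Z/r$ belong to $\mathcal K_m$, and averaging their inequalities gives $U_0\succeq xx^\top/r^2$. By (13),
$$2J\ge\mathbb Er^2\ge\frac m2\,\mathbb E|Px|^2\ge\frac{m^2}{16}.\qquad\blacksquare$$

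## VI. Conclusion

For linear followers with Gaussian disturbances and a formation of known shape, we have compared linear containment protocols with arbitrary ones. The worst-case loss has order $p^{1/4}$, both in the noise amplitude tolerated over a mission of fixed size and risk, and in the root steady-state cost under Assumption 1. In small output dimension, the loss is therefore at most logarithmic in the first problem and bounded in the second.

The constants in the logarithm-free bounds are large and have not been optimized. Constraints that couple different followers, and random changes in the shape of the formation, are not covered.
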